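\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\EO}{\Delta_{\mathrm{EO}}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\Risk}{\mathfrak R_n^{\mathrm{EO}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Equal Opportunity under Data Imbalance:\\ Minimax Rates without Generator Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic observations are often added to a training sample to equalize its group--label cells. Ma, Zhang and Zhang (2026) studied how closely a learned classifier can reproduce the Equal Opportunity gap of the oracle balanced classifier. With $n$ observations and $d$ parameters, their upper bound is of order $d\sqrt{\log n/n}$ plus a generator error, and their lower bound is of order $n^{-1/2}$. We show that, for smooth models with sub-Gaussian gradients and under the same margin condition, the worst-case minimax rate is $d^{1/4}m^{-1/2}+(d/m)^{3/4}$ up to logarithmic factors, where $m$ is the expected size of the smallest cell. The upper bound has no generator error. The lower bound holds for logistic regression when positives are the minority in both groups. For $d\le\sqrt m/\log^2m$ we determine the rate up to a constant factor. Training on a fully balanced sample is suboptimal by a power of $d$, even with perfect generators. We also remove a factor $\sqrt{d\log n}$ from the estimation term for that classifier, under the original assumptions and without sample splitting.
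\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier satisfies Equal Opportunity if its true positive rate is the same in each sensitive group \citep{hardt}. When some combinations of group and label are scarce, a common response is to add synthetic observations until all combinations are equally represented. Statistical analyses of such oversampling bound a risk or a parameter error in terms of sampling error and the discrepancy of the generator \citep{nakada,xia,mlz}. \citet{lyu} reduce the second contribution under a condition that transfers generator bias between classes.

The closest work to ours is that of \citet{mzz}, who study the Equal Opportunity gap $\EO$ itself. Let $\widehat h_{\mathrm{fb}}$ be trained on the fully balanced sample, and let $h^*$ minimize the balanced population loss. For fixed regularity constants and confidence level, their Theorem~5 gives
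\begin{equation}\label{eq:old}
|\EO(\widehat h_{\mathrm{fb}})-\EO(h^*)|\lesssim d\sqrt{\frac{\log n}{n}}+\sqrt d\,(\epsilon_{\mathrm{mix}}+\epsilon_{\mathrm{syn,fb}}),
\end{equation}
where the last two quantities are weighted total variation errors of the generators. Their Theorem~6 gives a minimax lower bound of order $n^{-1/2}$ by perturbing a negative cell. The two bounds differ by a logarithm, by a power of the dimension, and by a generator error that need not decay at a parametric rate.

Closing this gap is a problem of nonsmooth functional estimation. In Gaussian models, such functionals are estimated by approximating them with functions that have unbiased estimators \citep{lns,cailow}. The Euclidean norm of a mean can be estimated at rate $d^{1/4}n^{-1/2}$ \citep{cct}. General bias-reduction theory improves on $\sqrt{d/n}$ when the functional has more than one derivative \citep{kz,chang}, and \citet{chen} debias the norm of the logistic parameter under a Gaussian design. These results concern a known functional. Here the map from the parameter to the gap depends on the unknown distributions of the positives, and a margin condition does not make it differentiable. In addition, the learner must return a classifier whose true gap is correct.

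\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:minimax}, identifies the minimax rate as $d^{1/4}m^{-1/2}+(d/m)^{3/4}$ up to logarithms. The second term reflects the unknown distribution near the decision boundary and takes over at $d\asymp\sqrt m$. For $d\le\sqrt m/\log^2m$ our bounds match up to a constant. The rate is attained by a procedure that fits its own generator and needs no accuracy in total variation. We also sharpen \eqref{eq:old} for the original classifier under the original assumptions (Theorem~\ref{thm:fb}), and show that this classifier does not attain the minimax rate as $d$ grows (Proposition~\ref{prop:plugin}).

Several ingredients are borrowed. Evaluating an entire function at a complex argument to cancel Gaussian noise comes from the measurement-error literature \citep{stefanski,snd}. Our generator is a minimum-distance estimator in the spirit of \citet{yatracos}, projected onto a light-tailed class as in robust estimation \citep{zhu}. The $d^{1/4}$ lower bound uses the mixture method of \citet{ingster}. The other lower bound hides an oscillation along an unknown direction, as in continuous learning with errors \citep{bruna}, although our argument is information-theoretic. The exponent $3/4$ has the same origin as in the remainder of \citet{bahadur}.

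\subsection{Organization}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:theory} states the convergence and minimax results, and Section~\ref{sec:method} describes the procedure behind the upper bound. Section~\ref{sec:discussion} lists what remains open. Assumptions are in Appendix~\ref{app:assumptions} and proofs in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

We use the framework of \citet{mzz}.

\paragraph{Data and cells.}
We observe $n$ independent copies of $(X,Y,S)\sim P$, with features $X\in\mathcal X$, label $Y\in\{0,1\}$ and group $S\in\{A,B\}$. Each cell $c\in\{A+,A-,B+,B-\}$ has probability $p_c>0$, conditional law $P_c$ and sample count $n_c$. Put
\[
p^*:=\max_cp_c,\qquad n_{\max}:=\max_cn_c,\qquad m:=n\min_cp_c .
\]

\paragraph{Classifiers.}
A model consists of scores $f_\theta:\mathcal X\to[0,1]$, $\theta\in\Theta\subset\bR^d$, and a loss $\ell(\theta;x,y)$. It may be misspecified. Write $h_\theta:=\one\{f_\theta\ge1/2\}$. The oracle balanced classifier is $h^*:=h_{\theta^*}$, where $\theta^*$ minimizes
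\[
L(\theta):=\frac14\sum_c\bE_{P_c}\ell(\theta;X,Y).
\]
By the \emph{logistic model} we mean $\mathcal X=[-1,1]^d$, $\Theta$ the closed unit ball, $f_\theta(x)=\sigma(x^\top\theta)$ with $\sigma(t)=1/(1+e^{-t})$, and the cross-entropy loss.

\paragraph{Evaluation criteria.}
For a rule $q:\mathcal X\to[0,1]$, let $\TPR_s(q):=\bE_{P_{s+}}q(X)$. Its signed gap is $\Gamma_P(q):=\TPR_A(q)-\TPR_B(q)$, and $\EO(q):=|\Gamma_P(q)|$. Fix a model and the cell probabilities, and let $\mathcal P_K$ be the class of distributions satisfying Assumption~\ref{as:class} with constant $K$. The minimax risk is
\[
\Risk:=\inf_{\widehat q}\sup_{P\in\mathcal P_K}\bE_P\bigl|\EO(\widehat q)-\EO(h^*)\bigr|.
\]
The infimum is over all randomized learning procedures, and both gaps are evaluated under $P$.

\paragraph{Full-balance augmentation.}
Cell $c$ receives $n_{\max}-n_c$ draws from a generator $P_{\mathrm{syn},c}$ with $d_{\mathrm{TV}}(P_{\mathrm{syn},c},P_c)\le\epsilon_c$. Let $\widehat\theta_{\mathrm{fb}}$ minimize the average loss $\widehat L_{\mathrm{fb}}$ of the pooled sample, and let $\widehat h_{\mathrm{fb}}:=h_{\widehat\theta_{\mathrm{fb}}}$. The generator terms in \eqref{eq:old} are
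\[
\epsilon_{\mathrm{syn,fb}}:=\sum_c\frac{p^*-p_c}{4p^*}\epsilon_c,\qquad
\epsilon_{\mathrm{mix}}:=\sum_c\Bigl|\frac{n_c}{4n_{\max}}-\frac{p_c}{4p^*}\Bigr|\epsilon_c .
\]

\section{Convergence and Minimax Theory for the Balanced Gap}\label{sec:theory}

\subsection{Convergence of Full Balancing}

We begin with the classifier in \eqref{eq:old}. The hypotheses below are a subset of those of \citet[Theorem~5]{mzz}.

\begin{theorem}[Full-balance convergence]\label{thm:fb}
Under Assumption~\ref{as:fb} (Appendix~\ref{app:fb}), with probability at least $1-\delta$,
\[
|\EO(\widehat h_{\mathrm{fb}})-\EO(h^*)|\le
\frac{(C_A+C_B)L_fB_\ell\sqrt d}{\mu}\left(\sqrt{\frac{\log(2/\delta)}{n}}+\epsilon_{\mathrm{mix}}+\epsilon_{\mathrm{syn,fb}}\right).
\]
\end{theorem}

The estimation term is smaller than that of \eqref{eq:old} by a factor $\sqrt{d\log n}$. \citet{mzz} note that their logarithm disappears if the generators are fitted on a separate sample. Theorem~\ref{thm:fb} needs no such split. For this classifier the order $\sqrt{d/n}$ cannot be reduced.

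\begin{proposition}[Limit of full balancing]\label{prop:plugin}
There are absolute constants $K_0,n_0,c>0$ with the following property. In the logistic model, for $n\ge n_0$ and $2\le d\le n/\log n$, there is $P\in\mathcal P_{K_0}$ such that, with perfect generators $P_{\mathrm{syn},c}=P_c$,
\[
\bE|\EO(\widehat h_{\mathrm{fb}})-\EO(h^*)|\ge c\sqrt{d/n}.
\]
\end{proposition}

\subsection{Minimax Rate}

Assumption~\ref{as:class} (Appendix~\ref{app:class}) keeps the margin condition of \citet{mzz}, imposed at $\theta^*$ only. It drops their generator conditions and requires curvature only of the population loss. It adds second-order smoothness, and it measures gradients by their sub-Gaussian norms. Define
\[
r_1:=\sqrt{\frac{\sqrt d+\min\{d,\log m\}}{m}},\qquad r_2:=\Bigl(\frac dm\Bigr)^{3/4}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] For every model, every $K\ge1$ and every $m\ge3$,
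\[
\Risk\le C_K\,(r_1+r_2\log m),
\]
where $C_K$ depends only on $K$.
\item[(b)] There are absolute constants $K_0,m_0,c>0$ such that, in the logistic model with $K\ge K_0$, $m\ge m_0$ and $2\le d\le m/\log m$, we have $\Risk\ge c\,r_1$. If $\min_cp_c$ is attained at a positive cell, then
\[
\Risk\ge c\,\bigl(r_1+r_2(\log m)^{-1/4}\bigr).
\]
\end{enumerate}
\end{theorem}

The condition on the smallest cell holds whenever $P(Y=1\mid S=s)\le1/2$ in both groups. For $d\le\sqrt m/\log^2m$ we have $r_2\log m\le r_1$. In that range, and for arbitrary cell probabilities, the logistic model therefore has
\[
\Risk\asymp\sqrt{\frac{\sqrt d+\min\{d,\log m\}}{m}} .
\]

In the minimax formulation of \citet{mzz} the cell probabilities are fixed, so $m\asymp n$. Ignoring logarithms, \eqref{eq:old} then guarantees error $\varepsilon$ from $d^2/\varepsilon^2$ observations and generators of accuracy $\varepsilon/\sqrt d$. By Theorem~\ref{thm:minimax}, $\sqrt d/\varepsilon^2+d/\varepsilon^{4/3}$ observations are necessary and sufficient, with no condition on a generator. For $\log^2m\le d\le\sqrt m/\log^2m$, full balancing with perfect generators loses a factor of order $d^{1/4}$ or more.

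\section{Generator-Assisted Extrapolation}\label{sec:method}

\subsection{Formulation and Algorithm}

The procedure linearizes the score at a pilot estimate and fits a generator to the linearized features of each positive cell. It estimates the true positive rates that the target classifier has under these generators. It then selects a nearby classifier with those rates.

Write $h_\theta=\one\{g_\theta\ge0\}$, where $g_\theta$ is, for example, $f_\theta-1/2$ or the logit of $f_\theta$. For a sufficiently large $C_0=C_0(K)$, set
\[
N:=\lfloor m/10\rfloor,\qquad \rho:=C_0\sqrt{(d+\log m)/m},\qquad b:=r_1+r_2\log m .
\]
Let $V$ be a $(m\sqrt d)^{-1}$-net of the ball $\{v\in\bR^d:\|v\|\le\rho\}$, contained in that ball, with $|V|\le(1+2\rho m\sqrt d)^d$. For $v\in V$ put
\[
E_v:=\{(a,w)\in\bR\times\bR^d:a+w^\top v\ge0\}.
\]
Let $\mathcal E$ consist of the sets $E_v\setminus E_{v'}$ and the slabs $\{|a+w^\top v|\le jb\}$, for $v,v'\in V$ and integers $1\le j\le\lceil1/b\rceil$. For laws $G,Q$ on $\bR\times\bR^d$ define
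\[
\mathsf d(G,Q):=\max_{E\in\mathcal E}\bigl|\sqrt{G(E)}-\sqrt{Q(E)}\bigr|.
\]
The generator class $\mathcal G$ consists of all laws under which $\|w\|\le K\sqrt d$ almost surely and $\|w\|_{\psi_2}\le K$.

Finally, fix an even real $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $F$ be the entire function with $F(-\infty)=0$ and
\[
F'(t)=\frac1{2\pi}\int_{-1}^1\chi(\tau)e^{i\tau t}\,d\tau .
\]
On the real line $F$ is a smoothed step from $0$ to $1$.

\begin{algorithm}[htbp]
\caption{Generator-assisted extrapolation}\label{alg}
\begin{algorithmic}[1]
\STATE If some $n_c<5N$, return the zero rule. Otherwise form five disjoint folds with $N$ observations per cell. Let $\widehat L_j$ be the average loss on fold $j$.
\STATE Compute $\theta_0\in\arg\min_\Theta\widehat L_1$ and $\widehat H:=\nabla^2\widehat L_2(\theta_0)$. Put $\phi(x):=(g_{\theta_0}(x),\nabla g_{\theta_0}(x))$.
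\STATE Let $\widehat Q_s$ be the empirical law of $\phi(X)$ in cell $s+$ of fold 3. Choose $G_s\in\mathcal G$ minimizing $\mathsf d(\cdot,\widehat Q_s)$ to within $1/m$.
\STATE Compute $v_j:=-\widehat H^{\dagger}\nabla\widehat L_j(\theta_0)$ for $j=4,5$, with $\dagger$ the pseudoinverse, and
\[
z:=\frac{1+i}2v_4+\frac{1-i}2v_5,\qquad
\widehat T_s:=\operatorname{Re}\int F\Bigl(\frac{a+w^\top z}{b}\Bigr)\,dG_s(a,w).
\]
\STATE Choose $\widehat v\in V$ minimizing $\sum_s|G_s(E_v)-\widehat T_s|$.
\RETURN $\widehat h(x):=\one\{\phi(x)\in E_{\widehat v}\}$.
\end{algorithmic}
\end{algorithm}

The choice of $G_s$ depends on the data only through finitely many counts, so it is measurable. In the logistic model, with $g_\theta(x)=x^\top\theta$, the output is the ordinary linear classifier $h_{\theta_0+\widehat v}$.

\subsection{Guarantee for the Selected Classifier}

\begin{theorem}[Error of generator-assisted extrapolation]\label{thm:alg}
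Suppose Assumption~\ref{as:class} holds, $b\le1$, and $m$ exceeds a constant depending only on $K$. Then
\[
\bE\sum_{s\in\{A,B\}}|\TPR_s(\widehat h)-\TPR_s(h^*)|\le C_K\,(r_1+r_2\log m).
\]
Moreover, $\|\theta_0+\widehat v-\theta^*\|\le2\rho$ with probability at least $1-C_K/m$.
\end{theorem}

Thus each true positive rate is reproduced separately, by a deterministic rule that does not use the group and whose parameter is close to $\theta^*$.

\begin{remark}[Role of the generator]
In the proof, the second moment of the error is controlled by the average of $\exp\{Cw^\top\Sigma w'/(mb^2)\}$ over two independent draws $w,w'$ near the boundary, where $\|\Sigma\|\le C$. Under a sub-Gaussian generator the inner product is of order $\sqrt d$, apart from a logarithmic term. This is the source of $d^{1/4}$. Under the empirical law the two draws can coincide, and the inner product can then be of order $d$. The argument needs a light-tailed generator that fits the sets in $\mathcal E$, and it allows that generator to be singular with respect to the true law.
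\end{remark}

\section{Discussion}\label{sec:discussion}

The balanced Equal Opportunity gap can be reproduced more accurately than by training on a balanced sample, and the error is governed by the real size of the smallest cell. Three limitations remain. For $\sqrt m/\log^2m<d\le m/\log m$, our bounds differ by a factor of up to $(\log m)^{5/4}$, and the second lower bound requires a smallest cell to be positive. The lower bounds are proved for the logistic model, so particular models may be easier. Finally, Algorithm~\ref{alg} uses $K$ and searches an exponentially large net. We do not know whether its rate is attainable in polynomial time.

\appendix

\section{Detailed Assumptions}\label{app:assumptions}

\subsection{Technical Notation}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\top$ is the transpose without conjugation, and gradients are in $\theta$. For $k=1,2$, let $\|Z\|_{\psi_k}:=\inf\{t>0:\bE\exp(|Z/t|^k)\le2\}$. For a random vector, $\|Z\|_{\psi_2}:=\sup_{\|u\|=1}\|u^\top Z\|_{\psi_2}$. We write $\mathsf g$ for a standard Gaussian vector.

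Besides the Hoeffding, Bernstein and Chernoff inequalities, we use Talagrand's comparison theorem as stated in \citet[Theorem~4.1]{liaw}. Suppose $\mathcal T\subset\bR^d$ is bounded and $\|Z_x-Z_y\|_{\psi_2}\le M\|x-y\|$ for $x,y\in\mathcal T$. Then, for an absolute constant $C$ and every $t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:talagrand}
\sup_{x,y\in\mathcal T}|Z_x-Z_y|\le CM\Bigl(\bE\sup_{x\in\mathcal T}\mathsf g^\top x+t\operatorname{diam}\mathcal T\Bigr).
\end{equation}

\subsection{Assumption for Theorem~\ref{thm:fb}}\label{app:fb}

\begin{assumption}\label{as:fb}
\leavevmode
\begin{enumerate}
\item \textbf{Gradients.} $\sum_c\bE_{P_c}\nabla\ell(\theta^*;X,Y)=0$, and $\|\nabla\ell(\theta^*;X,Y)\|_\infty\le B_\ell/2$ almost surely under each $P_c$ and each $P_{\mathrm{syn},c}$.
\item \textbf{Empirical curvature.} Almost surely, $\widehat L_{\mathrm{fb}}$ is differentiable, $\widehat\theta_{\mathrm{fb}}$ is interior, and $\nabla\widehat L_{\mathrm{fb}}(\theta)^\top(\theta-\widehat\theta_{\mathrm{fb}})\ge\mu\|\theta-\widehat\theta_{\mathrm{fb}}\|^2$ on $\Theta$, where $\mu>0$.
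\item \textbf{Score and margin.} $\sup_x|f_\theta(x)-f_{\theta'}(x)|\le L_f\|\theta-\theta'\|$, and $P_{s+}(|f_{\theta^*}(X)-\frac12|\le t)\le C_st$ for $t>0$ and $s\in\{A,B\}$.
\item \textbf{Generators.} Given the real sample and the fitting randomness, the synthetic observations are independent draws from their generators, and $d_{\mathrm{TV}}(P_{\mathrm{syn},c},P_c)\le\epsilon_c$.
\end{enumerate}
\end{assumption}

\subsection{Assumption for Theorems~\ref{thm:minimax} and~\ref{thm:alg}}\label{app:class}

\begin{assumption}\label{as:class}
The set $\Theta$ is compact and convex, with diameter at most $K$. We have $h_\theta=\one\{g_\theta\ge0\}$ for a known $g$. The functions $g$ and $\ell$ are respectively $C^1$ and $C^2$ in $\theta$, and $L$ may be differentiated twice under the expectation. The following hold for all $\theta,\theta'\in\Theta$ and unit vectors $u$.
\begin{enumerate}
\item \textbf{Loss.} Under each $P_c$, $\|\nabla\ell(\theta;X,Y)\|_{\psi_2}\le K$ and $\|u^\top\nabla^2\ell(\theta;X,Y)u\|_{\psi_1}\le K$. Also $\|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le K\|\theta-\theta'\|$.
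\item \textbf{Population curvature.} $\theta^*$ is interior and $L(\theta)-L(\theta^*)\ge\|\theta-\theta^*\|^2/K$.
\item \textbf{Score.} Under $P_{A+}$ and $P_{B+}$, $\|\nabla g_\theta(X)\|\le K\sqrt d$ almost surely, $\|\nabla g_\theta(X)\|_{\psi_2}\le K$, and
\[
\|g_{\theta'}(X)-g_\theta(X)-\nabla g_\theta(X)^\top(\theta'-\theta)\|_{\psi_1}\le K\|\theta'-\theta\|^2 .
\]
\item \textbf{Margin.} $P_{s+}(|g_{\theta^*}(X)|\le t)\le Kt$ for $t>0$ and $s\in\{A,B\}$.
\end{enumerate}
\end{assumption}

\begin{remark}[Logistic model]\label{rem:logistic}
Here we take $g_\theta(x)=x^\top\theta$. Suppose $\|X\|_{\psi_2}\le C$ in each cell and $\bE XX^\top\succeq cI$ under $\frac14\sum_cP_c$. Since $\nabla\ell=(\sigma(x^\top\theta)-y)x$ and $\nabla^2\ell=\sigma'(x^\top\theta)xx^\top$, Conditions 1 and 3 hold with $K$ independent of $d$. By Cauchy--Schwarz, $\bE[(u^\top X)^2\one\{|X^\top\theta|>R\}]\le c/2$ for a large constant $R$. Hence $\nabla^2L\succeq\frac c2\sigma'(R)I$ on $\Theta$, and Condition 2 holds whenever $\theta^*$ is interior.
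\end{remark}

\section{Proofs}\label{app:proofs}

Constants $c,C>0$ may change between occurrences. They depend only on $K$ in the upper bounds and are absolute in the lower bounds. Auxiliary notation is local to each proof and its lemmas.

\subsection{Proofs of the Theorems and the Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
We evaluate the empirical gradient at the nonrandom point $\theta^*$, which avoids a covering argument. Condition on the cells of the real observations and put $\bar n:=4n_{\max}\ge n$.

\paragraph{Step 1: fluctuation.}
Reveal the real observations, then the fitting randomness, then the synthetic observations. Center each gradient $\nabla\ell(\theta^*;\cdot)$ at its mean under the corresponding $P_c$ or $P_{\mathrm{syn},c}$. This gives $\bar n$ martingale differences, with sum $Z$ say. Hoeffding's lemma yields $\bE e^{tZ_j}\le e^{t^2\bar nB_\ell^2/8}$. Averaging over a centered Gaussian $t$ of variance $2/(\bar nB_\ell^2)$ gives $\bE\exp\{Z_j^2/(\bar nB_\ell^2)\}\le\sqrt2$. By convexity, $\bE\exp\{\|Z\|^2/(d\bar nB_\ell^2)\}\le\sqrt2$. Hence $\|Z\|/\bar n\le B_\ell\sqrt{d\log(2/\delta)/n}$ with probability at least $1-\delta$.

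\paragraph{Step 2: bias and disagreement.}
By Condition 1,
\[
\nabla\widehat L_{\mathrm{fb}}(\theta^*)=\frac Z{\bar n}+\sum_c\frac{n_{\max}-n_c}{4n_{\max}}\int\nabla\ell(\theta^*;\cdot)\,d(P_{\mathrm{syn},c}-P_c).
\]
The sum has norm at most $B_\ell\sqrt d(\epsilon_{\mathrm{mix}}+\epsilon_{\mathrm{syn,fb}})$. Condition 2 gives $\|\widehat\theta_{\mathrm{fb}}-\theta^*\|\le\|\nabla\widehat L_{\mathrm{fb}}(\theta^*)\|/\mu$. The two classifiers can differ only where $|f_{\theta^*}-\frac12|\le L_f\|\widehat\theta_{\mathrm{fb}}-\theta^*\|$, so the margin condition completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Part (a) follows from Theorem~\ref{thm:alg}, proved below. In the cases excluded there it is trivial, because the risk is at most one.

For part (b), we first move the target parameter by an undetectable amount, which gives $r_1$. We then hide an oscillation along the target boundary, which gives $r_2$. Throughout, $m$ is large and $o(\cdot)$ is uniform in $d$. After relabeling the groups, a smallest cell $c_0$ belongs to group $B$. We take it positive if possible, and write $y_0$ for its label.

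\paragraph{Step 1: the hard family.}
Write $X=(U,W)$, and let $1\le J\le\min\{d-1,\frac14\log m\}$ be an integer. Draw $U$ uniformly from $[-1,1]$ and, independently, $W$ uniformly from $\{\pm1\}^{d-1}$. If $|U|\le m^{-1/4}$, overwrite $W_2,\dots,W_J$ by $W_1$. Call the resulting law $\Lambda=\Lambda_J$. For $J=1$ it is a product law.

Put $\kappa:=2^{-11}$ and $\kappa':=\frac14-8\bE[U\sigma(\kappa U)]\in[0,\frac14]$. The baseline $P_0$ has the following cell densities with respect to $\Lambda$:
\[
\pi_{A+}=1+\tfrac12\sgn u,\qquad \pi_{B+}=1,\qquad \pi_{A-}=\pi_{B-}=1+\kappa'\sgn u .
\]
Let $\theta^\circ:=(\kappa,0)$ and $h_0:=\one\{u\ge0\}$. Since $\Gamma_{P_0}(h)=\frac12\bE_\Lambda[h(X)\sgn U]$, every deterministic classifier satisfies
\begin{equation}\label{eq:kink}
\Gamma_{P_0}(h)=\tfrac14-\tfrac12\Lambda(h\ne h_0).
\end{equation}
For $J=1$, H\"older's inequality and $\bE(W^\top z)^4\le3\|z\|^4$ give $\bE|W^\top z|\ge\|z\|/\sqrt3$. Using $\min\{|t|,1\}\ge|t|-t^2$, we obtain for $h=\one\{u+w^\top z\ge0\}$ and $\|z\|\le1/20$ that
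\begin{equation}\label{eq:wedge}
\tfrac14\|z\|\le\Lambda_1(h\ne h_0)=\tfrac12\bE\min\{|W^\top z|,1\}\le\tfrac12\|z\| .
\end{equation}

For $v\in\bR^{d-1}$, set $\rho:=\|v\|$ and
\[
\alpha_v(u,w):=\tfrac12\one\{|u|>\tfrac12\}\sin(w^\top v).
\]
Then $\int\alpha_v\,d\Lambda=0$ and $\int\alpha_v^2\,d\Lambda\le\rho^2/8$. Let $\gamma$ be supported on $\{|u|\le\frac12\}$, with $|\gamma|\le\frac12$, $\int\gamma\,d\Lambda=0$ and $\int\gamma^2d\Lambda\le\rho^2$. Define $P_{v,\gamma}$ by adding $\alpha_v+\gamma$ to the density of cell $c_0$.

\begin{lemma}[Target of the hard family]\label{lem:hard}
Suppose that $J=1$, or that $v$ is a multiple of $e_1+\dots+e_J$. Suppose also that $\rho$ is below an absolute constant. Then $P_{v,\gamma}\in\mathcal P_{K_0}$ for an absolute $K_0$. There is a number $\lambda$, independent of $(v,\gamma)$, with $\frac1{16}\le|\lambda|\le\frac16$, such that $\theta_v:=(\kappa,\lambda v)$ satisfies
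\[
\|\theta^*-\theta_v\|\le C\rho^2+C\Bigl\|\int\gamma\,\nabla\ell(\theta_v;\cdot,y_0)\,d\Lambda\Bigr\|.
\]
Moreover, $\Lambda(h_\theta\ne h_{\theta'})\le C\sqrt J\|\theta-\theta'\|$ for $\theta,\theta'$ within $\kappa/2$ of $\theta^\circ$.
\end{lemma}

In particular, the target under $P_0$ is $h_0$, with gap $\frac14$. Write
\[
z_v:=\lambda v/\kappa,\qquad h_v:=h_{\theta_v}=\one\{u+w^\top z_v\ge0\},\qquad\text{so that}\quad128\rho\le\|z_v\|\le C\rho .
\]
Only cell $c_0$ varies, and its count exceeds $M:=\lceil3m\rceil$ with probability at most $e^{-m}$. The cell labels and the other cells can be simulated. At an additive cost $e^{-m}$ in the risk, we may therefore assume that the learner receives exactly $M$ draws from cell $c_0$. Let $R$ be the maximal risk of such a learner $\widehat q$. Note that $M+2\le4m$.

\paragraph{Step 2: the term $r_1$.}
Consider a prior on vectors $v$ of norm $\rho$, and a number $\varepsilon\ge4\rho$. Suppose that the target of each $P_{v,0}$ has $4\varepsilon\le\Lambda(h^*\ne h_0)\le\frac12$. Suppose also that the mixture law of the sample has $\chi^2$ divergence at most $1$ from its law under $P_0$. We claim that $R\ge\varepsilon/8$.

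Indeed, $|\Gamma_{P_{v,0}}(q)-\Gamma_{P_0}(q)|\le\rho$ for every rule $q$. By \eqref{eq:kink}, the target gap under $P_{v,0}$ is at most $\frac14-2\varepsilon+\rho$. On the event $|\Gamma_{P_0}(\widehat q)|>\frac14-\varepsilon$, the loss under $P_{v,0}$ is thus at least $\varepsilon-2\rho\ge\varepsilon/2$. On its complement, the loss under $P_0$ is at least $\varepsilon$. The two laws are within $\frac12$ in total variation, so $2R\ge\varepsilon/4$.

First take $J=1$, $k=d-1$ and $\rho=k^{1/4}/(4\sqrt m)$. Let $v$ be uniform on $\{\pm\tau\}^k$, where $\tau=\rho/\sqrt k$. By \eqref{eq:wedge} and Lemma~\ref{lem:hard}, $\varepsilon=4\rho$ is admissible. If $v,v'$ differ in $D$ coordinates, then
\[
|\bE\sin(W^\top v)\sin(W^\top v')|=\tfrac12|\cos^D(2\tau)-\cos^{k-D}(2\tau)|\le\tau^2|k-2D|=|v^\top v'|.
\]
Since $\pi_{c_0}\ge\frac34$ depends only on $u$, two independent draws $v,v'$ from the prior give
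\[
1+\chi^2=\bE\Bigl(1+\int\frac{\alpha_v\alpha_{v'}}{\pi_{c_0}}\,d\Lambda\Bigr)^M\le\bE e^{m|v^\top v'|}\le(2e^{1/2})^{1/16}\le2 .
\]
Here we used Jensen's inequality and the fact that $16m\,v^\top v'$ is a normalized Rademacher sum. Hence $R\ge cd^{1/4}/\sqrt m$.

Next take $J=\min\{d-1,\lfloor\frac14\log m\rfloor\}$, $\rho=1/(4\sqrt m)$ and the single vector $v=\rho J^{-1/2}(e_1+\dots+e_J)$. On $\{|U|\le m^{-1/4}\}$ we have $|W^\top z_v|=\sqrt J\|z_v\|\le m^{-1/4}$. Therefore $\Lambda(h_v\ne h_0)\ge\frac12\sqrt J\|z_v\|\ge64\sqrt J\rho$. By Lemma~\ref{lem:hard}, $\varepsilon=4\sqrt J\rho$ is admissible, and $1+\chi^2\le e^{m\rho^2}\le2$. Hence $R\ge c\sqrt{J/m}$. The two constructions together give $\Risk\ge cr_1$.

\paragraph{Step 3: an oscillation along the boundary.}
Now let $c_0=B+$. We may assume $d>\sqrt m$, since otherwise $r_2\le r_1$. Take $J=1$ and $k:=\min\{d-1,\lfloor c_1m/\log m\rfloor\}$, where $c_1$ is a small absolute constant fixed below. Then $k\ge c_1d/2$. Let $v$ be uniform on $\{\pm1/(4\sqrt m)\}^k\times\{0\}^{d-1-k}$, so that $\rho^2=k/(16m)$. Put
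\[
\eta:=\|z_v\|\asymp\rho,\qquad T:=\lceil\sqrt{\log m}/\eta\rceil,\qquad a:=\rho\sqrt{T/8}.
\]
Then $\eta=o(1)$, $T\to\infty$, and
\begin{equation}\label{eq:scales}
a\le Cc_1^{1/4},\qquad \rho^2=8a\cdot\frac aT,\qquad \frac aT\asymp\frac{(k/m)^{3/4}}{(\log m)^{1/4}}.
\end{equation}
Define the $1$-periodic functions
\[
\omega(t):=\frac1T\sum_{j=T+1}^{2T}\sin(2\pi jt),\qquad
\Omega(t):=\frac1T\sum_{j=T+1}^{2T}\frac{\cos(2\pi jt)}{2\pi j},
\]
and let $\gamma_v(u,w):=a\one\{|u|\le\frac12\}\,\omega(u+w^\top z_v)$. It has mean zero, $|\gamma_v|\le a$ and $\int\gamma_v^2d\Lambda=a^2/(4T)\le\rho^2$. So it is an admissible $\gamma$ when $c_1$ is small.

We have $\Omega'=-\omega$, $\Omega(0)\ge1/(4\pi T)$, $|\Omega|\le1/T$ and $\int_0^1\Omega^2\le T^{-3}$. Summation by parts gives $|\Omega|\le CT^{-2}$ on $[\frac14,\frac34]$. Put $Z:=W^\top z_v$. Since $\Lambda(|Z|>\frac14)\le16\eta^2$,
\begin{equation}\label{eq:edge}
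\bigl(\bE\,\Omega(\tfrac12+Z)^2\bigr)^{1/2}\le C(T^{-2}+\eta/T)=o(1/T).
\end{equation}
Integrating first in $u$, we find
\begin{equation}\label{eq:signal}
\int\gamma_vh_v\,d\Lambda=\frac a2\,\bE\Bigl[\one\{|Z|\le\tfrac12\}\bigl(\Omega(0)-\Omega(\tfrac12+Z)\bigr)\Bigr]\in\Bigl[\frac a{30T},\frac aT\Bigr].
\end{equation}

The oscillation has a smaller effect on the target parameter. For a unit vector $e=(e_U,e_W)$, let $\varphi(u):=e^\top\nabla\ell(\theta_v;(u,W),1)$. Both $|\varphi|$ and $|\varphi'|$ are at most $C(1+|e_W^\top W|)$, and
\[
\int_{-1/2}^{1/2}\omega(u+Z)\varphi(u)\,du=-\Omega(\tfrac12+Z)\bigl(\varphi(\tfrac12)-\varphi(-\tfrac12)\bigr)+\int_{-1/2}^{1/2}\Omega(u+Z)\varphi'(u)\,du .
\]
By Cauchy--Schwarz and \eqref{eq:edge}, $\|\int\gamma_v\nabla\ell(\theta_v;\cdot,1)\,d\Lambda\|=o(a/T)$.

Since $\int\alpha_vh_0\,d\Lambda=0$, we also have $|\int\alpha_vh_v\,d\Lambda|\le\Lambda(|Z|>\frac12)\le C\rho^2$. By symmetry, $\Gamma^\circ:=\Gamma_{P_0}(h_v)=\frac14-o(1)$ does not depend on $v$. Lemma~\ref{lem:hard} now shows that the signed target gap equals
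\begin{align*}
&\Gamma^\circ+O(\rho^2)&&\text{under }P_{v,0},\\
&\Gamma^\circ-\textstyle\int\gamma_vh_v\,d\Lambda+O(\rho^2)+o(a/T)&&\text{under }P_{v,\gamma_v}.
\end{align*}
Fix $c_1$ small. By \eqref{eq:scales} and \eqref{eq:signal}, every gap of the first kind exceeds every gap of the second kind by at least $a/(60T)$. All of them exceed $\frac18$, so their squares differ by at least $a/(240T)$.

\paragraph{Step 4: the oscillation cannot be detected.}
Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $M+2$ draws from cell $B+$ under $P_{v,0}$ and $P_{v,\gamma_v}$, each averaged over $v$. Let $\mathcal O$ record the indices and values of the draws with $|U|>\frac12$. The pair $(v,\mathcal O)$ has the same law under both hypotheses. Given this pair, the other draws are independent, with density $1$ or $1+\gamma_v$ with respect to $\Lambda^{\mathrm{in}}:=\Lambda(\cdot\mid|U|\le\frac12)$. Consequently
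\[
1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\bE e^{4m|I(v,v')|},\qquad I(v,v'):=\int\gamma_v\gamma_{v'}\,d\Lambda^{\mathrm{in}},
\]
where $v,v'$ are conditionally independent draws from the posterior given $\mathcal O$. If they differ in $D$ coordinates, orthogonality in $u$ gives
\[
I(v,v')=\frac{a^2}{2T^2}\sum_{j=T+1}^{2T}\cos^D\Bigl(\frac{4\pi j\eta}{\sqrt k}\Bigr).
\]
Thus $4m|I|\le2ma^2/T=k/64$ always. All the angles are at most $C\sqrt{\log m/k}\le\pi/2$, and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. So $D\ge k/4$ implies $|I|\le e^{-2\pi^2T^2\eta^2}\le m^{-19}$.

To bound the probability that $D<k/4$, generate $v$ from the prior, then the sample under $P_{v,0}$, then $v'$ from the posterior kernel. Compare this with the same scheme when the sample is drawn from $\Lambda$. The likelihood ratio has second moment at most $(1+\rho^2/8)^{4m}\le e^{k/32}$. In the comparison scheme $v$ is uniform and independent of $v'$, so $D<k/4$ has probability at most $e^{-k/8}$. By Cauchy--Schwarz, its actual probability is at most $e^{-3k/64}$. Hence
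\[
\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{-k/32}+e^{4m^{-18}}-1\le m^{-2},\qquad d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_1)\le1/m .
\]

\paragraph{Step 5: the achieved gap.}
Because a positive cell varies, $\Gamma_P(\widehat q)$ is not a statistic. We handle this with the two extra draws $X',X''$. The law $P_{A+}$ is fixed, so
\[
\bigl(\TPR_A(\widehat q)-\widehat q(X')\bigr)\bigl(\TPR_A(\widehat q)-\widehat q(X'')\bigr)
\]
is a statistic with values in $[-1,1]$. Given $P$ and $\widehat q$, its mean is $\Gamma_P(\widehat q)^2$. By Step 4, the means of $\Gamma_P(\widehat q)^2$ under the two mixtures differ by at most $2/m$. Under each mixture, this mean is within $2R$ of the mean squared target gap. Step 3 therefore gives $4R+2/m\ge a/(240T)$. By \eqref{eq:scales}, $\Risk\ge cr_2(\log m)^{-1/4}$. Together with Step 2, this proves part (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
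Realize the observations in each cell as the initial segment of an infinite i.i.d.\ sequence. Some $n_c$ is below $5N$ with probability at most $4e^{-m/8}$. It therefore suffices to analyze five independent folds. Since $b\le1$, we have $d\le m/(\log m)^{4/3}$, so $d\le N$ and $\rho$ is small for large $m$. The definitions give
\begin{equation}\label{eq:rates}
\rho^2+\frac1m\le Cr_2\le\frac{Cb}{\log m},\qquad mb^2\ge\sqrt d+\min\{d,\log m\},\qquad b^3\ge r_1r_2^2\ge\frac{d^{3/2}}{m^2}.
\end{equation}
We need two lemmas.

\begin{lemma}[Localization]\label{lem:local}
Under Assumption~\ref{as:class}, let $\widehat L$ average $N\ge\max\{d,3\}$ independent observations from each cell, and put $\delta_N:=\sqrt{(d+\log N)/N}$. Fix $\theta\in\Theta$. With probability at least $1-C/N$, every minimizer of $\widehat L$ is within $C\delta_N$ of $\theta^*$, and $\|\nabla^2\widehat L(\theta)-\nabla^2L(\theta)\|\le C\delta_N$.
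\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $m,d,b,N$ be as above. Let $G\in\mathcal G$ and $v^*\in V$ satisfy $G(|a+w^\top v^*|\le jb)\le Cjb$ for all integers $j\ge1$. Let $e\in\bR^d$ be fixed, with $\|e\|\le Cb/\log m$. Let $\xi,\xi'$ be independent averages of $N$ independent copies of a centered vector $\Xi$ with $\|\Xi\|_{\psi_2}\le C$. Put $\zeta:=(1+i)/2$ and $Z:=\zeta\xi+\bar\zeta\xi'$. Then
\[
\bE\left|\int F\Bigl(\frac{a+w^\top(v^*+e+Z)}b\Bigr)dG-G(E_{v^*})\right|\le Cb .
\]
\end{lemma}

\paragraph{Step 1: the Newton steps.}
Apply Lemma~\ref{lem:local} to fold 1 and then, conditionally, to fold 2. For large $C_0$, outside an event of probability $C/m$,
\[
\|\theta_0-\theta^*\|\le\rho,\qquad\|\widehat H-\nabla^2L(\theta_0)\|\le\rho .
\]
This proves the last claim of the theorem. Condition on folds 1 and 2 and assume these bounds. Choose $v^*\in V$ within $(m\sqrt d)^{-1}$ of $\theta^*-\theta_0$.

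Condition 2 gives $\nabla^2L(\theta^*)\succeq2I/K$, so $\widehat H\succeq I/K$. Since $\nabla L(\theta^*)=0$ and the Hessian is Lipschitz, $\|\nabla L(\theta_0)-\widehat H(\theta_0-\theta^*)\|\le C\rho^2$. Hence $v_4$ and $v_5$ have mean $v^*+e$, where $\|e\|\le C\rho^2+1/m\le Cb/\log m$. Group each fold into $N$ quadruples with one observation per cell. The centered versions of $v_4,v_5$ then have the form $\xi,\xi'$ of Lemma~\ref{lem:extra}, and $z=v^*+e+Z$.

\paragraph{Step 2: linearization.}
Let $Q_s$ be the law of $(a,w)=\phi(X)$ under $P_{s+}$. By Condition 3, $Q_s\in\mathcal G$. The same condition shows that, outside a set of probability $2/m$,
\[
|a+w^\top v^*-g_{\theta^*}(X)|\le K\rho^2\log m+K/m\le Cb .
\]
The margin condition therefore gives
\begin{equation}\label{eq:lin}
|Q_s(E_{v^*})-\TPR_s(h^*)|\le Cb,\qquad Q_s(|a+w^\top v^*|\le t)\le C(t+b)\quad(t>0).
\end{equation}
For each $v\in V$, $|w^\top(v-v^*)|\le2K\rho\sqrt{\log m}$ outside a set of probability $2/m$. Thus
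\begin{equation}\label{eq:sym}
Q_s(E_v\triangle E_{v^*})\le C(\rho\sqrt{\log m}+b).
\end{equation}

\paragraph{Step 3: the fitted generators.}
The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. By Chernoff's bound, $|\widehat Q_s(E)^{1/2}-Q_s(E)^{1/2}|>t$ has probability at most $2e^{-Nt^2}$. Also $\log|\mathcal E|\le Cd\log m$, and $\mathsf d(G_s,Q_s)\le2\mathsf d(\widehat Q_s,Q_s)+1/m$ because $Q_s\in\mathcal G$. So, outside an event of probability $C/m$,
\[
\mathsf d(G_s,Q_s)^2\le\beta:=Cd\log m/m,\qquad s\in\{A,B\}.
\]
Condition on fold 3 and assume this. Then $|G_s(E)-Q_s(E)|\le2\sqrt{\beta Q_s(E)}+\beta$ for all $E\in\mathcal E$. We have $\beta\le Cb$. Since $d+\log m\le2d\log m$, we also have $\beta\rho\sqrt{\log m}\le Cr_2^2\log^2m\le Cb^2$.

Taking $E$ to be a slab and using \eqref{eq:lin} shows that $G_s$ satisfies the hypothesis of Lemma~\ref{lem:extra}; for $j>1/b$ that hypothesis is trivial. Taking $E=E_v\setminus E_{v^*}$ and $E=E_{v^*}\setminus E_v$ and using \eqref{eq:sym} gives
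\begin{equation}\label{eq:transfer}
\max_{v\in V}\bigl|(G_s-Q_s)(E_v)-(G_s-Q_s)(E_{v^*})\bigr|\le Cb .
\end{equation}

\paragraph{Step 4: selection.}
Since $v^*$ is a candidate in line 5 of the algorithm,
\[
\sum_s|G_s(E_{\widehat v})-G_s(E_{v^*})|\le2\sum_s|\widehat T_s-G_s(E_{v^*})|.
\]
By Lemma~\ref{lem:extra}, the right side has conditional mean at most $Cb$. As $\TPR_s(\widehat h)=Q_s(E_{\widehat v})$, \eqref{eq:lin} and \eqref{eq:transfer} give the conditional error bound $Cb$. The excluded events contribute $C/m\le Cb$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Take $P=P_0$ with $J=1$ from the proof of Theorem~\ref{thm:minimax}; its cell distributions do not depend on $m$. Condition on the cell counts. The pooled sample then has $n_{\max}\in[n/4,n]$ independent observations per cell. Write $\widehat\theta_{\mathrm{fb}}=(\widehat\theta_U,\widehat\theta_W)$. By Lemma~\ref{lem:local}, with probability $1-o(1)$,
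\[
\|\widehat\theta_{\mathrm{fb}}-\theta^\circ\|\le\eta:=C\sqrt{(d+\log n)/n}=o(1),\qquad 0\preceq\nabla^2\widehat L_{\mathrm{fb}}(\cdot)\preceq\nabla^2\widehat L_{\mathrm{fb}}(0)\preceq CI .
\]
Let $D(t):=(4n_{\max})^{-1}\sum_i(\sigma(tU_i)-Y_i)W_i$ be the $W$-block of $\nabla\widehat L_{\mathrm{fb}}(t,0)$. On this event the gradient vanishes at $\widehat\theta_{\mathrm{fb}}$, so $\|D(\widehat\theta_U)\|\le C\|\widehat\theta_W\|$.

Given all $(U_i,Y_i)$, the coordinates of $D(\kappa)$ are Rademacher sums with variance of order $1/n$. The Paley--Zygmund inequality gives $\|D(\kappa)\|\ge c\sqrt{d/n}$ with probability at least $1/12$. Moreover,
\[
\bE\sup_{|t-\kappa|\le\eta}\|D(t)-D(\kappa)\|\le\int_{\kappa-\eta}^{\kappa+\eta}\bE\|D'(t)\|\,dt\le C\eta\sqrt{d/n}.
\]
Hence $c\sqrt{d/n}\le\|\widehat\theta_W\|/\widehat\theta_U\le1/20$ with probability at least $1/13$ for large $n$. Now apply \eqref{eq:kink} and \eqref{eq:wedge}.
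\end{proof}

\subsection{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
All cell densities lie in $[0,2]$. The density $d\Lambda_J/d\Lambda_1$ has second moment at most $1+2^Jm^{-1/4}\le2$. By Cauchy--Schwarz, $\|X\|_{\psi_2}\le C$ in every cell. The part of cell $A+$ with $|U|>\frac12$ makes the balanced second-moment matrix at least $cI$. So Remark~\ref{rem:logistic} applies, and strong convexity gives $\|\theta^*-\theta_v\|\le C\|\nabla L(\theta_v)\|$.

Let $L_0$ be the balanced loss under $P_0$. The $W$-block of $\nabla L_0(\theta^\circ)$ vanishes by the symmetry $W\mapsto-W$. Since $\bE[|U|\sigma(\kappa U)]=\frac14$, its first coordinate is
\[
\tfrac14\bigl(4\bE[U\sigma(\kappa U)]-\tfrac18+\tfrac12\kappa'\bigr)=0 .
\]
The symmetries in $U$ and $W$ also give $\nabla^2L_0(\theta^\circ)(0,v)=\mu_J(0,v)$, where
\[
\mu_J:=\bE\sigma'(\kappa U)+(J-1)\bE\bigl[\sigma'(\kappa U)\one\{|U|\le m^{-1/4}\}\bigr]\in[\tfrac15,\tfrac12].
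\]
Put $\lambda:=(2y_0-1)/(32\mu_J)$. Then $\nabla L_0(\theta_v)=\lambda\mu_J(0,v)+O(\rho^2)$ in Euclidean norm.

Both $|\alpha_v|$ and $|\sigma(x^\top\theta_v)-\sigma(\kappa u)|$ are at most $|w^\top v|$, and $|\sin t-t|\le t^2$. Testing against unit vectors and using sub-Gaussian moments, we get
\begin{align*}
\frac14\int\alpha_v\nabla\ell(\theta_v;\cdot,y_0)\,d\Lambda
&=\frac18\bE\bigl[\one\{|U|>\tfrac12\}(\sigma(\kappa U)-y_0)(W^\top v)X\bigr]+O(\rho^2)\\
&=\frac{1-2y_0}{32}(0,v)+O(\rho^2).
\end{align*}
The linear terms cancel, so $\nabla L(\theta_v)=\frac14\int\gamma\nabla\ell(\theta_v;\cdot,y_0)\,d\Lambda+O(\rho^2)$. This proves the bound on $\theta^*$. By Cauchy--Schwarz it implies $\|\theta^*-\theta^\circ\|\le C\rho\le\kappa/2$, so $\theta^*$ is interior.

Finally, $\Lambda_J\le\Lambda_1+\Lambda'$, where under $\Lambda'$ the coordinates are overwritten whatever the value of $U$. Under both $\Lambda_1$ and $\Lambda'$, $U$ is uniform and independent of $W$, and $\bE WW^\top\preceq JI$. Integrating over $U$ first gives the margin condition, because $\theta^*_U\ge\kappa/2$. It also gives $\Lambda(h_\theta\ne h_{\theta'})\le\sqrt J\|\theta_W/\theta_U-\theta'_W/\theta'_U\|$, which is the last claim.
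\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Integrating the gradient along a segment shows that $\widehat L-L$ has increments of $\psi_2$ norm at most $C\|\theta-\theta'\|/\sqrt N$. Apply \eqref{eq:talagrand} with $t^2=2\log N$ to the parts of $\Theta$ within distance $2^j\delta_N$ of $\theta^*$, $j\ge0$. At most $C\log N$ values of $j$ are needed. With probability at least $1-C/N$, for all $\theta'\in\Theta$,
\[
|(\widehat L-L)(\theta')-(\widehat L-L)(\theta^*)|\le C\delta_N\max\{\|\theta'-\theta^*\|,\delta_N\}.
\]
Condition 2 then localizes every minimizer. For the Hessian, apply Bernstein's inequality to the quadratic forms on a $\frac14$-net of the unit sphere of size at most $9^d$. This gives the bound $C(\delta_N+\delta_N^2)\le C\delta_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Put $t:=(a+w^\top v^*)/b$ and define a measure $\nu$ by
\[
d\nu:=\frac{dG}{b\,(1+t^2)}.
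\]
Summing the slab bound over dyadic ranges of $|t|$ shows that $\nu$ has total mass at most $C$. Also $\nu\le\sqrt m\,G$, because $b\ge m^{-1/2}$. For any function $\Upsilon\ge0$, H\"older's inequality therefore gives the implication
\begin{equation}\label{eq:holder}
\int e^\Upsilon dG\le C,\quad 0\le\tau\le\frac C{\log m}
\qquad\Longrightarrow\qquad
\int e^{\tau\Upsilon}d\nu\le C(C\sqrt m)^\tau\le C .
\end{equation}

\paragraph{Step 1: reduction to exponentials.}
Let $F_0(t):=F(t)-\one\{t\ge0\}$ and $F_k:=F^{(k)}$ for $k\ge1$. Then
\[
|F_k(t)|\le\frac{C(1+k)^2}{1+t^2},\qquad k\ge0,\ t\in\bR .
\]
For $k=0$ this holds because $F'$ is a Schwartz function with integral one. For $k\ge1$, integrate by parts twice in the Fourier integral. For complex $\lambda$ with $|\lambda|=2$, the series $B(t,\lambda):=\sum_{k\ge0}F_k(t)\lambda^{-k}$ is thus bounded by $C/(1+t^2)$. The average of $\lambda^{-k}e^{\lambda x}$ over this circle is $x^k/k!$. By Taylor's formula, $F(t+x)-\one\{t\ge0\}$ is the average of $B(t,\lambda)e^{\lambda x}$, for every complex $x$. It suffices to prove, uniformly in $\lambda$, that
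\[
\bE|I_\lambda|^2\le Cb^2,\qquad I_\lambda:=\int B(t,\lambda)\,e^{\lambda w^\top(e+Z)/b}\,dG .
\]

\paragraph{Step 2: cancellation of the diagonal variances.}
Let $\Sigma:=\operatorname{Cov}(\Xi)$, so $\|\Sigma\|\le C$. For complex $y$ with $\|y\|\le c$, Taylor expansion and the sub-Gaussian bound give $\bE e^{y^\top\Xi}=\exp\{\frac12y^\top\Sigma y+O(\|y\|^3)\}$. For $\|w\|,\|w'\|\le K\sqrt d$, write
\begin{gather*}
(\lambda w^\top Z+\bar\lambda w'^\top\bar Z)/b=y_1^\top\xi+y_2^\top\xi',\\
y_1:=(\lambda\zeta w+\bar\lambda\bar\zeta w')/b,\qquad y_2:=(\lambda\bar\zeta w+\bar\lambda\zeta w')/b .
\end{gather*}
By \eqref{eq:rates}, $\|y_j\|/N\le Cm^{-1/4}$ and $\|y_j\|^3/N^2\le Cd^{3/2}/(b^3m^2)\le C$. Since $\zeta^2+\bar\zeta^2=0$, the terms $w^\top\Sigma w$ and $w'^\top\Sigma w'$ cancel, leaving
\[
y_1^\top\Sigma y_1+y_2^\top\Sigma y_2=8\,w^\top\Sigma w'/b^2 .
\]
Hence $|\bE e^{y_1^\top\xi+y_2^\top\xi'}|\le C\exp\{4w^\top\Sigma w'/(Nb^2)\}$. Expanding $|I_\lambda|^2$ as a double integral and applying Cauchy--Schwarz,
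\[
\bE|I_\lambda|^2\le Cb^2\Bigl(\int e^{4|w^\top e|/b}d\nu\Bigr)\,\mathcal I^{1/2},\qquad
\mathcal I:=\iint\exp\Bigl\{\frac{8w^\top\Sigma w'}{Nb^2}\Bigr\}d\nu\,d\nu .
\]
The single integral is bounded by \eqref{eq:holder}, with $\Upsilon=|w^\top e|/\|e\|$ if $e\ne0$. It remains to prove that $\mathcal I\le C$.

\paragraph{Step 3: inner products near the boundary.}
If $d\le\log m$, then $|w^\top\Sigma w'|\le Cd\le CNb^2$ and we are done. Otherwise $(Nb^2)^2\ge c(d+\log^2m)$. Define the seminorm
\[
\|u\|_\nu:=\inf\Bigl\{r>0:\int\bigl(e^{(u^\top w)^2/r^2}-1\bigr)d\nu\le1\Bigr\}.
\]
By convexity, $\|u\|_\nu\le r\bigl(1+\int e^{(u^\top w)^2/r^2}d\nu\bigr)$ for every $r>0$. Taking $r=K\|u\|\sqrt{\log m}$ and using \eqref{eq:holder} gives $\|u\|_\nu\le C\sqrt{\log m}\,\|u\|$. Taking $u=\Sigma\mathsf g$ and $r=C\sqrt d\ge2\|\Sigma w\|$, and integrating over $\mathsf g$ first, gives $\bE\|\Sigma\mathsf g\|_\nu\le C\sqrt d$.

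By duality, $\|\Sigma w\|_\nu=\sup_{x\in\mathcal T}x^\top w$ for a symmetric convex set $\mathcal T$. The two bounds just proved say that $\operatorname{diam}\mathcal T\le C\sqrt{\log m}$ and $\bE\sup_{x\in\mathcal T}\mathsf g^\top x\le C\sqrt d$. Apply \eqref{eq:talagrand} to the process $x\mapsto x^\top w$ under $G$ and integrate the tail. This yields a function $\Upsilon\ge0$ with
\[
\|\Sigma w\|_\nu^2\le C\bigl(d+\Upsilon(w)\log m\bigr),\qquad\int e^\Upsilon dG\le C .
\]
The inequality $x\le x^2/r^2+r^2/4$ gives $\int e^{u^\top w'}d\nu(w')\le Ce^{\|u\|_\nu^2/4}$. Using this with $u=8\Sigma w/(Nb^2)$, and then \eqref{eq:holder},
\[
\mathcal I\le C\int\exp\Bigl\{\frac{C(d+\Upsilon\log m)}{d+\log^2m}\Bigr\}d\nu\le C\int e^{C\Upsilon/\log m}d\nu\le C .\qedhere
\]
\end{proof}

\end{document}
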